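# Multiple-Source Ellipsoidal Localization: Lower Bounds for Sensorwise Bounding and Minimal Arrays for Well-Separated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many acoustic energy sensors are needed for guaranteed localization of $N$ well-separated sources in dimension $d\in\{2,3\}$, with decay factor $\alpha\in[2,4]$ and bounded noise. First, lower bounds are proved for the algorithms of Meng et al. when the initial balls lie on a lattice. Methods that bound the other sources by one interval per sensor need order $N\log N$ sensors if $\alpha=d$ and order $N^{d/\alpha}$ if $\alpha<d$, even without noise. Both orders are sharp. For $d=3$, $\alpha=2$ and very large $N$, the algorithms based on a remainder box can make no progress with any array. Next, suppose that the initial ellipsoids are separated by a large constant multiple of their sizes and that sensors may be placed around them. Then the minimum number $(d+1)N$ suffices, and each source is located within a constant factor of its single-source accuracy, regardless of $N$ and of the energy ratios. An iteration of linear solves attains this accuracy. When $\alpha$ is unknown, one more sensor gives uniqueness and one more per source gives the same accuracy. Finally, explicit constants are derived for $\alpha=2$.

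## 1 Introduction

Networks of inexpensive microphones can locate sound sources from received energy alone [2, 3]. With several sources, each reading contains a contribution from all of them. These contributions decay slowly. For inverse-square decay in the plane or in space, the total interference from evenly spaced sources grows without bound as their number increases. This paper asks what that interference costs when a guaranteed enclosure of every source is required.

Meng et al. [1] introduced a set-membership formulation in which each source starts with an energy interval and a position ellipsoid. Their Algorithms 1 and 2 linearize the model and enclose the remainder in a box. Their Algorithm 3, which allows an uncertain decay factor, treats one source at a time and encloses the others in intervals. All three bound the unwanted terms separately at each sensor. They were tested with two or three sources, and sensor placement was left as future work.

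Guarantees are available in related settings. A single source of unknown intensity is determined by $d+1$ sensors whose convex hull contains it [4]. Outer bounds for one target from range data are given in [5], and general enclosing ellipsoids are studied in [6]. For many sources, the closest results known to us are those of Bernstein and Fernandez-Granda [7] and Bernstein et al. [8]. In [7], two samples near each spike on a line suffice, without initial sets. These proofs use rapidly decaying kernels or correlations, so that each source dominates the sum of the others. Such dominance fails here when $\alpha\le d$. The sharp error bounds for Fourier data in [9] have constants that depend on the number of sources.

Our contributions are as follows. First, we prove that sensorwise bounding must pay for the interference. On a lattice of initial balls, the class containing Algorithm 3 needs order $N\log N$ sensors in the plane and $N^{3/2}$ in space when $\alpha=2$. In space, with $\alpha=2$ and $N$ large enough, no array makes Algorithms 1 and 2 converge for all states. Next, we show that this cost is avoidable. If the initial ellipsoids are sufficiently separated, a simplex of sensors around each one gives uniqueness and error bounds independent of all other sources. The sensor count is exactly minimal. For initial balls, the error order is optimal among arrays of linear size. Furthermore, the guarantees and a convergent algorithm extend to an unknown $\alpha\in[2,4]$, using the additional sensors stated above.

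The positive results rest on a maximum principle. The lift of a power law to a harmonic function in fractional dimension is classical [11, 12], and our comparison of ball averages follows Nelson [13]. The mechanism is analogous to electrostatic screening, which can keep a many-particle problem well behaved when the method of reflections diverges [10]. The linear variables of our algorithm appear in continuous basis pursuit [14]. The first lower bound uses the standard fixed-point view of interval propagation [15].

Section 2 gives the model and defines sensorwise bounding. Section 3 contains the lower bounds. Section 4 presents the minimal array and the algorithm, and Section 5 treats unknown $\alpha$. Section 6 gives an explicit example and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Energy Measurement Model

Source $n$ has state $x_n=(s_n,\rho_n)$, with energy $s_n>0$ and position $\rho_n\in\mathbb R^d$, $d\in\{2,3\}$. After removing the known gains and centering the noise intervals, the sensor at $r_l$ reads

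$$y_l=\sum_{n=1}^N f_l(x_n)+\varepsilon_l,\qquad f_l(s,\rho)=\frac{s}{\|\rho-r_l\|^{\alpha}},\qquad |\varepsilon_l|\le\varepsilon, \tag{1}$$

for $l=1,\dots,L$. No source lies on a sensor. The factor $\alpha\in[2,4]$ is known unless stated otherwise.

As in [1], $x_n$ belongs to an initial set $\mathcal E_n=\mathcal E_n^s\times\mathcal E_n^\rho$. Here $\mathcal E_n^s\subset(0,\infty)$ is a compact interval and $\mathcal E_n^\rho$ is an ellipsoid, both with nonempty interior. A state in $\prod_n\mathcal E_n$ is *consistent* if it satisfies (1) for some admissible noise. The letters $c,C$ denote positive constants, absolute unless a dependence is stated.

### 2.2 Sensorwise Bounding

Let $q\ge1$ be an integer. A *$q$-interval method* maintains sets $\mathcal X_n$, initially $\mathcal E_n$. Each step selects a group $\mathcal T$ of at most $q^d$ sources. It replaces their sets by new sets whose product contains every $(x_n)_{n\in\mathcal T}\in\prod_{n\in\mathcal T}\mathcal X_n$ satisfying

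$$y_l-\sum_{n\in\mathcal T}f_l(x_n)\in\sum_{m\notin\mathcal T}\Big[\inf_{\mathcal X_m}f_l,\ \sup_{\mathcal X_m}f_l\Big]+[-\varepsilon,\varepsilon]\quad\text{for all }l. \tag{2}$$

The intervals may be widened or computed from earlier sets. Algorithm 3 of [1] is such a method with $q=1$.

Let $\bar f_{n,l}$ be the first-order Taylor polynomial of $f_l$ at the center of $\mathcal E_n$. Let $D_{n,l}$ and $U_{n,l}$ be the infimum and supremum of $f_l-\bar f_{n,l}$ on $\mathcal E_n$, where $U_{n,l}=+\infty$ is allowed. A *remainder-box step* returns intervals and ellipsoids that enclose every $x\in\prod_n\mathcal E_n$ with

$$y_l-\sum_n\bar f_{n,l}(x_n)\in\sum_n[D_{n,l},U_{n,l}]+[-\varepsilon,\varepsilon]\quad\text{for all }l. \tag{3}$$

Algorithms 1 and 2 of [1] consist of such steps.

## 3 Lower Bounds for Sensorwise Bounding

The *lattice instance* has $N=J^d$ sites $c_n\in\{1,\dots,J\}^d$, $J\ge2$, no noise, and

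$$\mathcal E_n=[1-S,1+S]\times B(c_n,R),\qquad 0<S\le\tfrac12,\quad 0<R\le\tfrac14 .$$

Put $I(t)=\sum_{1\le k\le t}k^{d-1-\alpha}$. The interference at a site has order $I(J)$.

**Proposition 1.** *There are absolute constants $c,C$ such that the following hold for the lattice instance.*

*(a) Suppose that*

$$S\,I(J)\ge C\big(R^{-\alpha}+I(q)\big),\qquad L\le cN\big(SR^\alpha I(J)\big)^{d/\alpha}.$$

*For every placement of the sensors, there are a true state and at least $cN$ sources with this property. At every step of every $q$-interval method, each of these sources retains its whole energy interval and two positions at least $R$ apart.*

*(b) There is an array with $L\le CN(1+R^\alpha I(J))^{d/\alpha}$ on which the cyclic $1$-interval method that keeps exactly the states satisfying (2) converges to the true state, whatever that state is.*

**Proof.** Appendix A.

**Remark 1.** For fixed $R,S,\alpha$ and $N\to\infty$, the sensor requirement of this class is therefore

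$$\Theta(N\log N)\quad(\alpha=d),\qquad\qquad \Theta(N^{d/\alpha})\quad(\alpha<d).$$

Tighter ellipsoids cannot reduce this order. Neither can joint updates of $N^{c'}$ sources when $\alpha=d$, or of $c'N$ sources when $\alpha<d$, for a small $c'=c'(S,\alpha)>0$. Uncertainty in $\alpha$ only widens the intervals, so (a) still applies.

Linearization improves the decay of the enclosed terms by one power. This is insufficient for free-field propagation in space.

**Proposition 2.** *Consider the lattice instance with $d=3$, $\alpha=2$ and $SR^3\ln J\ge C$, for a sufficiently large absolute $C$. Let all true energies be $1$, with arbitrary true positions in the balls. For every finite array avoiding the sites and the sources, the output of a remainder-box step contains the entire initial set. In particular, Algorithms 1 and 2 of [1] return their input.*

**Proof.** Appendix B.

**Remark 2.** The condition requires extremely large $N$. It shows that these algorithms have no convergence radius independent of $N$, however many sensors are used. We claim no such barrier for them in the plane or for $\alpha>2$.

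## 4 Multiple-Source Localization with a Minimal Array

Fix $\beta\in(0,\frac12]$. A *cage of size $a_n$* for source $n$ is a convex polytope of diameter at most $a_n$ that contains the $\beta a_n$-neighborhood of $\mathcal E_n^\rho$ and has a sensor at each vertex. We assume that every source has a cage and that

$$\operatorname{dist}(\mathcal E_n^\rho,\mathcal E_m^\rho)\ge\kappa_\beta\max\{a_n,a_m\},\qquad m\ne n. \tag{4}$$

The constants $\kappa_\beta$ and $C_\beta\ge1$ used below come from Lemma 2 in Appendix C and depend only on $\beta$. Simplicial cages use $(d+1)N$ sensors. Write $w_n=s_na_n^{-\alpha}$ for the signal level of source $n$ at its own scale.

**Proposition 3.** *Under (4), any two consistent states satisfy, for every $n$,*

$$|s_n-s_n'|\le C\,a_n^{\alpha}\varepsilon,\qquad s_n\|\rho_n-\rho_n'\|\le C\,a_n^{\alpha+1}\varepsilon, \tag{5}$$

*where $C$ depends only on $\beta$. In particular, noise-free data determine the state.*

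**Proof.** Appendix C.

**Remark 3.** No other source appears in (5). The energies and cage sizes may differ by arbitrary factors. The uncertain interference at a sensor may exceed the signal of its own source by an arbitrary factor.

To compute an enclosure, take simplicial cages and current centers $\hat\rho_n\in\mathcal E_n^\rho$. For an exponent $\gamma$, define

$$\hat F(X)=\sum_{n=1}^N\|z_n\|^{-\gamma}\Big(\hat w_n+\gamma\,\frac{p_n^Tz_n}{\|z_n\|^2}\Big),\qquad z_n=\frac{X-\hat\rho_n}{a_n}. \tag{6}$$

This expression is linear in the unknowns $\hat w_n\in\mathbb R$ and $p_n\in\mathbb R^d$.

**Algorithm A (cage localization).** Start with any $\hat\rho_n\in\mathcal E_n^\rho$ and a prior upper bound $\zeta_0$ on all $w_n$. For $i=0,1,\dots$:

1. With $\gamma=\alpha$, solve $\hat F(r_l)=y_l$ at the $(d+1)N$ cage vertices.
2. For each $n$ with $\hat w_n>0$, replace $\hat\rho_n$ by the point of $\mathcal E_n^\rho$ nearest to $\hat\rho_n+a_np_n/\hat w_n$.
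3. Set $\zeta_{i+1}=10C_\beta^2\varepsilon+\zeta_i/2$.

**Proposition 4.** *Assume (4), simplicial cages, and $\operatorname{diam}\mathcal E_n^\rho\le\vartheta a_n$ for all $n$, where $\vartheta=\beta^6/(200C_\beta^2)$. Then the linear systems are nonsingular. After $i\ge1$ iterations,*

$$|w_n-\hat w_n|\le\zeta_i,\qquad w_n\frac{\|\rho_n-\hat\rho_n\|}{a_n}\le\zeta_i,\qquad \zeta_i\le20C_\beta^2\varepsilon+2^{-i}\zeta_0 . \tag{7}$$

**Proof.** Appendix D.

**Remark 4.** Inequality (7) gives a guaranteed energy interval. Together with any positive lower bound on $w_n$, it also gives a guaranteed ball.

For initial balls of radii $R_n$, take concentric regular simplices of diameter $a_n=2R_n/\vartheta$, with $\beta=1/10$. All assumptions then hold if any two balls are separated by a large absolute multiple of the larger radius. This includes the lattice instance for all $N$ once $R$ is below an absolute constant.

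Neither the sensor count nor the error order can be improved.

**Proposition 5.** *(a) If noise-free data always determine the state, then $L\ge(d+1)N$. If they also determine $\alpha$ within an interval of positive length, then $L\ge(d+1)N+1$.*

*(b) Let $\mathcal E_n^\rho=B(c_n,R_n)$, with the balls $B(c_n,2R_n)$ disjoint, and take any array with $L\le KN$. For at least half of the indices $n$ and every $s_n\in\mathcal E_n^s$, some measurement has two consistent states that differ only in $\rho_n$, by at least*

$$c_K\min\{R_n,\ \varepsilon R_n^{\alpha+1}/s_n\},$$

*where $c_K>0$ depends only on $K$.*

**Proof.** Appendix E.

## 5 Unknown but Bounded Decay Factor

Now let $\alpha\in[\alpha_1,\alpha_2]\subset[2,4]$ be unknown and common to all sources. Put $b=32/\beta$. A *probe* for source $n$ is an additional sensor whose distance from $\mathcal E_n^\rho$ lies in $[ba_n,2ba_n]$.

When every source has a probe, replace Step 1 of Algorithm A by bisection on $[\alpha_1,\alpha_2]$. Put $\eta_i=\varepsilon+\zeta_i/(20C_\beta^2)$. At the midpoint $\gamma$, solve the same linear system and examine the residuals $y_l-\hat F(r_l)$ at the probes:

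- If one exceeds $3C_\beta\eta_i$, keep the lower half of the interval.
- If one is below $-3C_\beta\eta_i$, keep the upper half.
- Otherwise accept $\gamma$ and proceed to Step 2.

**Proposition 6.** *Assume (4).*

*(a) Let $(x,\alpha)$ and $(x',\alpha')$ be consistent, and put $w_n'=s_n'a_n^{-\alpha'}$. Every source with a probe satisfies*

$$|w_n-w_n'|+w_n\Big(|\alpha-\alpha'|+\frac{\|\rho_n-\rho_n'\|}{a_n}\Big)\le C\varepsilon,$$

*where $C$ depends only on $\beta$.*

*(b) With a single probe, noise-free data determine $\alpha$ and all sources. Thus $(d+1)N+1$ sensors suffice.*

*(c) Under the assumptions of Proposition 4, with a probe for every source, each bisection terminates. The bounds (7) hold, and the accepted exponent satisfies $w_n|\gamma-\alpha|\le\zeta_i$ for all $n$.*

**Proof.** Appendix F.

**Remark 5.** The interval for $\alpha$ need not be short. Uniform stability is asserted with $(d+2)N$ sensors, whereas (b) concerns uniqueness only. The number of bisection steps may depend on the array.

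## 6 An Explicit Example

The general constants are very large and have not been optimized. For the exponent used in most simulations of [1], a direct argument gives moderate values.

**Proposition 7.** *Let $\alpha=2$, $\mathcal E_n^\rho=B(c_n,R_n)$, and $\|c_n-c_m\|\ge110\max\{R_n,R_m\}$ for $m\ne n$. Place sensors at the vertices of regular simplices with centers $c_n$ and circumradii $a_n=10R_n$. For every $N$ and all energy intervals, any two consistent states satisfy*

$$|s_n-s_n'|\le118\,a_n^2\varepsilon,\qquad s_n\|\rho_n-\rho_n'\|\le130\,a_n^3\varepsilon .$$

**Proof.** Appendix G.

For the lattice instance with $\alpha=2$, fixed $S$, fixed $R\le1/110$ and $N\to\infty$, the numbers of sensors needed to localize every state are as follows.

| Method | $d=2$ | $d=3$ |
|---|---|---|
| Best $1$-interval method | $\Theta(N\log N)$ | $\Theta(N^{3/2})$ |
| Algorithms 1 and 2 of [1] | not determined here | no array suffices |
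| Exact consistent set | $3N$ | $4N$ |

Algorithm A attains the last row when $R$ is small enough for Remark 4.

## 7 Conclusion

Sensorwise bounding can make the sensor requirement superlinear, and in three-dimensional free field it can prevent contraction altogether. For sufficiently separated initial ellipsoids and suitably placed sensors, the measurements impose no such cost. One sensor per unknown gives uniqueness and, for known $\alpha$, single-source accuracy up to a constant. The best separation constant and the case of overlapping initial ellipsoids are not settled here.

## Appendix A. Proof of Proposition 1

Write $I=I(J)$. At sup-norm distance $k$ from a site there are at most $26k^{d-1}$ sites, and at least $k^{d-1}$ if $k\le J/2$. The terms of $I$ are nonincreasing and $\lfloor J/2\rfloor\ge J/3$. Hence

$$I/27\le\sum_{m\ne n}\|c_m-c_n\|^{-\alpha}\le26I . \tag{8}$$

**(a)** Give each pair of sites the weight $\|c_m-c_n\|^{-\alpha}$. The total weight is at least $NI/54$.

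Put $\nu=1/(26\cdot216)$. Delete each site that has more than $L/(\nu N)$ sensors at distance less than $2R$. There are at most $\nu N$ such sites, so at most $NI/216$ weight is lost. Then repeatedly delete any site whose remaining weighted degree is below $I/216$. This loses at most $NI/216$ more. The surviving set $G$ has weight at least $NI/108$, so $|G|\ge N/1404$ by (8). All its weighted degrees are at least $I/216$.

Let $C_0$ be the constant in the hypothesis and put $h=(C_0/(SI))^{1/\alpha}\le R$. If $c$ is small enough, then $Lh^d/(\nu N)<(R/4)^d$. Fix a unit vector $e$. By comparing volumes, for $n\in G$ each of the balls $B(c_n\pm\frac34Re,R/4)$ contains a point at distance at least $h$ from all sensors. Call these points $\rho_n,\rho_n'$. They are at least $R$ apart.

For $n\in G$, take the true state $x_n^*=(1,\rho_n)$ and put

$$\mathcal Z_n=[1-S,1+S]\times\{\rho_n,\rho_n'\}.$$

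For $n\notin G$, take any admissible $x_n^*$ and put $\mathcal Z_n=\{x_n^*\}$. We show by induction that $\mathcal Z_n\subset\mathcal X_n$ at every step.

Fix a sensor $r=r_l$ and put $\tau_m=\min\{\|r-\rho_m\|,\|r-\rho_m'\|\}$ for $m\in G$. On $\mathcal Z_m$, the function $f_l$ differs from $f_l(x_m^*)$ by at most $\frac32\tau_m^{-\alpha}$. By induction, the interval in (2) extends at least $S\sum_{m\in G\setminus\mathcal T}\|r-\rho_m\|^{-\alpha}$ on both sides of its true value. Since $S\le\frac12$, it suffices to prove

$$2\sum_{m\in\mathcal T\cap G}\tau_m^{-\alpha}\le S\sum_{m\in G}\|r-\rho_m\|^{-\alpha}. \tag{9}$$

Choose $n\in G$ minimizing $\tau_n$. Put $\tau=\tau_n\ge h$ and $\delta_m=\|c_m-c_n\|$. For $m\in G\setminus\{n\}$ we have $\tau_m\ge\max\{\tau,\delta_m/2-\tau\}$. Thus

$$\tau_m\ge(\tau+\delta_m)/5,\qquad\|r-\rho_m\|\le2(\tau+\delta_m).$$

Let $\lambda=(q/(\tau+q))^\alpha$. Then $\tau^{-\alpha}\le16\lambda h^{-\alpha}$, and

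$$(\tau+\delta)^{-\alpha}\le\lambda\delta^{-\alpha}\quad(\delta\le q),\qquad \lambda\delta^{-\alpha}\le(\tau+\delta)^{-\alpha}\le\lambda q^{-\alpha}\quad(\delta\ge q).$$

Since $q^{d-\alpha}\le I(q)$, the left side of (9) is at most

$$C_1\lambda\big(h^{-\alpha}+I(q)\big)\le2C_1\lambda SI/C_0,$$

with $C_1$ absolute. The right side is at least $\frac{S\lambda}{16}\big(I/216-26I(q)\big)$. Because $I(q)\le I/C_0$, inequality (9) holds when $C_0$ is large enough.

**(b)** Put $h=(C_2I)^{-1/\alpha}$, with $C_2$ so large that $h\le1/32$. Assign to site $n$ all points of $h\mathbb Z^d$ within $R+8h$ of $c_n$ as sensors. Their total number has the stated order. They lie at distance at least $\|c_m-c_n\|/4$ from every other initial ball.

Let $\eta$ be the largest width of the interval in (2), over all sites $n$ with $\mathcal T=\{n\}$ and their assigned sensors. Initially $\eta\le CI\le h^{-\alpha}/4$ by (8), and $\eta$ never increases. At the assigned sensors, a retained state $(s',\rho')$ reproduces the contribution of the true source $(s,\rho)$ to within $\eta$.

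Let $z$ be a grid point within $h$ of $\rho$. Its reading gives $\frac32\|z-\rho'\|^{-\alpha}\ge h^{-\alpha}/4$, so $\rho,\rho'\in B(z,3h)$. The cube with center $z$ and half-side $4h$ is a cage for this ball, with $a=14h$ and $\beta=1/14$. Proposition 3 with $N=1$ gives

$$|s-s'|+\|\rho-\rho'\|\le Ch^\alpha\eta .$$

On $\mathcal E_m$, the gradient of $f_l$ for a sensor assigned to $n\ne m$ is at most $C\|c_m-c_n\|^{-\alpha}$. After one sweep, the largest width is therefore at most $CIh^\alpha\eta\le\eta/2$, if $C_2$ is large. Convergence follows. ∎

## Appendix B. Proof of Proposition 2

Let $x^*$ be the true state. Fix adjacent sites $n,n'$. Define $x$ by giving these two sources the energies $1\pm S$ and $1\mp S$, and arbitrary positions on their boundary spheres. Put $x_m=x_m^*$ elsewhere. We verify (3).

Fix a sensor $r$, omit its index, and write $\tau_m=\|r-c_m\|$ and $\Delta_m=f-\bar f_m$. The left side of (3) is

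$$\sum_m\Delta_m(x_m^*)+\xi_n+\xi_{n'},\qquad \xi_m=\bar f_m(x_m^*)-\bar f_m(x_m),$$

and $|\xi_m|\le S\tau_m^{-2}+4R\tau_m^{-3}$.

The hypothesis makes $J$ large and gives $\sqrt J\ge96R/S$. Suppose that $\tau_m\ge\sqrt J$. Taylor's theorem gives $|\Delta_m(1,\rho)|\le48R^2\tau_m^{-4}$ on the initial ball. Also,

$$\Delta_m(s,\rho)=\Delta_m(1,\rho)+(s-1)\big(\|r-\rho\|^{-2}-\tau_m^{-2}\big).$$

At the point of the ball nearest to $r$, the last bracket is at least $2R\tau_m^{-3}$. Hence $[D_m,U_m]$ extends at least $SR\tau_m^{-3}$ on both sides of $\Delta_m(x_m^*)$. These sources provide a total margin

$$\Sigma=SR\sum_{m\ne n,n';\ \tau_m\ge\sqrt J}\tau_m^{-3}.$$

Put $\tau=\min\{\tau_n,\tau_{n'}\}$.

*Case $\tau\le\sqrt J$.* A site at sup-norm distance $k\in[3\sqrt J,J/2]$ from $c_n$ has $\sqrt J\le\tau_m\le3k$. There are at least $k^2$ such sites. Therefore $\Sigma\ge SR(\ln J)/81\ge68R^{-2}$.

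If $\tau\ge R/2$, then $|\xi_n|,|\xi_{n'}|\le34R^{-2}$, and (3) follows. Otherwise $\tau_m<R/2$ for exactly one $m\in\{n,n'\}$. For this index, $U_m=+\infty$ and

$$\Delta_m(x_m^*)+\xi_m=f(x_m^*)-\bar f_m(x_m)\ge\Delta_m(x_m)-f(x_m)\ge D_m-6R^{-2}.$$

The other $\xi$ has modulus at most $34R^{-2}$, so (3) again holds.

*Case $\tau>\sqrt J$.* The two energy changes are opposite and $|\tau_n-\tau_{n'}|\le1$. Hence

$$|\xi_n+\xi_{n'}|\le(2S+8R)\tau^{-3}\le3\tau^{-3}.$$

At least $J^3/2$ sites contribute to $\Sigma$, and each has $\tau_m\le\tau+2J$. Thus

$$\tau^3\Sigma\ge\tfrac12SR\,(1/J+2/\tau)^{-3}\ge SRJ^{3/2}/54\ge3 .$$

This proves (3). Every convex enclosure for source $n$ consequently contains both energy endpoints and the boundary sphere, and so contains $\mathcal E_n$. The current sets are feasible in the programs of [1, Section 4]. A ball is the unique ellipsoid of least trace containing itself. The programs therefore return the current sets. ∎

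## Appendix C. Proof of Proposition 3

### C.1 A minimum principle and an oscillation bound

Embed $\mathbb R^d\subset\mathbb R^4\subset\mathbb R^5$ as coordinate subspaces, and fix $\alpha,\gamma\in[2,4]$. A *field* is a finite sum of functions on $\mathbb R^5$ of the following kinds, with poles $\rho\in\mathbb R^d$:

- $s\|X-\rho\|^{-\alpha}$, where $s(\gamma-\alpha)\ge0$;
- real multiples of $\|X-\rho\|^{-\gamma}$ and of its first derivatives along $\mathbb R^d$.

Fields vanish at infinity and are invariant under rotations of $(X_4,X_5)$.

**Lemma 1.** *Let $W$ be a field.*

*(a) If $\Omega$ is open, is invariant under these rotations, and has no pole in its closure, then $\inf_\Omega W\ge\min\{0,\inf_{\partial\Omega}W\}$.*

*(b) Let $o\in\mathbb R^d$. Suppose that $B(o,2\Lambda)$ contains no pole and that $W+K\ge0$ on $B(o,\Lambda)$ for a constant $K$. For $\|X-o\|\le z\le\Lambda/4$,*

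$$|W(X)-W(o)|\le42\,(z/\Lambda)\,(W(o)+K).$$

**Proof.** If $\gamma>2$, let $\mu$ be the probability measure on the unit ball of $\mathbb R^5$ with density proportional to $|Y_5|^{\gamma-3}$, and put $\mathcal L=\Delta+(\gamma-3)X_5^{-1}\partial_5$. If $\gamma=2$, use the uniform measure on the unit ball of $\mathbb R^4$ and the Laplacian of $\mathbb R^4$. In both cases, differentiation gives

$$g:=-\mathcal LW=\sum\alpha(\gamma-\alpha)\,s\,\|X-\rho\|^{-\alpha-2}.$$

The sum runs over the terms of the first kind, and each summand is nonnegative.

For a pole-free closed ball of radius $\varrho$ centered at $X\in\mathbb R^4$, integration by parts gives

$$\frac{d}{d\varrho}\int W(X+\varrho Y)\,d\mu=-\frac\varrho2\int(1-\|Y\|^2)\,g(X+\varrho Y)\,d\mu .$$

When $\gamma>2$, no term arises at $Y_5=0$, because $\partial_5W=O(|X_5|)$. Integrating in the radius,

$$W(X)=\int W(X+\varrho Y)\,d\mu+\frac{\varrho^2}2\int_0^1\!\!\int v(1-\|Y\|^2)\,g(X+v\varrho Y)\,d\mu\,dv. \tag{10}$$

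(a) If the claim fails, the minimizers form a nonempty compact subset of $\Omega$. Choose one with largest first coordinate and rotate it into $\mathbb R^4$. By (10), for small $\varrho$ every point of $X+\varrho\operatorname{supp}\mu$ is a minimizer. One of them has a larger first coordinate, a contradiction.

(b) Rotate $X$ into $\mathbb R^4$, and let $X',X''$ be $X,o$ in either order. Apply (10) to $W+K$ at $X'$ with radius $\Lambda/2$, and at $X''$ with radius $\Lambda/2+z$. The first ball lies in the second, which lies in $B(o,\Lambda)$.

Weighted volume scales with the power $\gamma+2$. Hence the first average is at most $\chi=(1+2z/\Lambda)^6$ times the second. Corresponding arguments of $g$ are within $2z$ of each other and at least $\Lambda$ from every pole, so the last terms in (10) obey the same comparison. Thus $W(X')+K\le\chi\,(W(X'')+K)$. Finally, $\chi-1\le42z/\Lambda$. ∎

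### C.2 The screening lemma

Put $\phi(t)=(t^{-\alpha}-t^{-\gamma})/(\gamma-\alpha)$, interpreted as $t^{-\gamma}\ln t$ when $\gamma=\alpha$. By the mean value theorem, $\phi(t)=t^{-\xi}\ln t$ for some $\xi\in[2,4]$. Therefore

$$-\beta^{-5}\le\phi(t)\le0\quad(\beta\le t\le1),\qquad t^{-4}\le\phi(t)\le t^{-2}\ln t\quad(t\ge3). \tag{11}$$

For $o_n,o_n^*\in\mathcal E_n^\rho$, write $t_n=\|X-o_n\|/a_n$ and $t_n^*=\|X-o_n^*\|/a_n$. Then $|t_n-t_n^*|\le1$, and both lie in $[\beta,1]$ at the vertices of cage $n$. With $b=32/\beta$, call $\{b\le t_n\le3b\}$ the $n$th *shell*.

**Lemma 2.** *There are $\kappa_\beta$ and $C_\beta\ge1$, depending only on $\beta$, with the following property. Assume (4). Let $F=\sum_nu_n$, where $u_n$ is a field with poles in $\mathcal E_n^\rho$ and*

$$u_n(X)=B_n\phi(t_n^*)+t_n^{-\gamma}\big(A_n+\pi_n(X)\big),\qquad B_n\ge0 .$$

*Suppose that $|F|\le\eta$ at all cage vertices. Suppose also that for each $n$ there are $P_n\ge0$ and vertices $X_\pm$ of cage $n$ such that*

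$$\pm\pi_n(X_\pm)\ge\beta P_n-\eta,\qquad|\pi_n(X)|\le16P_n/t_n+\eta\quad(t_n\ge4). \tag{12}$$

*Then, for every $n$ and every $X$ in the $n$th shell,*

$$F(X)\ge-C_\beta\eta,\qquad|A_n|+B_n+P_n\le C_\beta\big(\eta+\max\{F(X),0\}\big). \tag{13}$$

*If $\gamma=\alpha$ and all $B_n=0$, then $|A_n|+P_n\le2C_\beta^2\eta$ for all $n$.*

**Proof.** Set

$$\sigma=\Big(\frac{\beta}{4b}\Big)^4,\qquad\theta=\frac{\sigma\beta^5}{24},\qquad\Lambda=\frac{252\,b}{\theta},\qquad\kappa_\beta=4\Lambda .$$

Let $\Omega=\{X:t_n>b\text{ for all }n\}$ and $M=\sup_\Omega(-F)$, so that $0\le M<\infty$. Fix a source and omit its index. Put

$$V=F-u,\qquad V_0=V(o),\qquad H=\max\{V_0,0\}+B+P,$$

$$Z=M+\eta+|V_0|+|A|+B+P .$$

*Step 1: the background is nearly constant.* By (4), the sphere $t=\Lambda$ lies in $\Omega$, and $V$ has no pole in $t\le2\Lambda$. On that sphere, (11) and (12) give $|u|\le Z/\Lambda$. Lemma 1(a) therefore gives $V\ge-M-Z/\Lambda$ throughout $t\le\Lambda$. With Lemma 1(b), we obtain

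$$V_0\ge-M-\theta Z,\qquad|V(X)-V_0|\le\theta Z\quad(t\le3b). \tag{14}$$

*Step 2: the cage readings.* At $X_\pm$ we have $|u+V_0|\le\eta+\theta Z$. Let $t_\pm,t_\pm^*$ be the corresponding scaled distances. Multiplying by $t_\pm^\gamma\le1$ and using (12),

$$\pm\Big(A+t_\pm^\gamma\big(B\phi(t_\pm^*)+V_0\big)\Big)+\beta P\le2\eta+\theta Z .$$

By (11), this implies

$$|A|\le\beta^{-5}B+|V_0|+2\eta+\theta Z,\qquad A\ge\beta P-t_-^\gamma V_0-2\eta-\theta Z. \tag{15}$$

Insert the first inequality and $|V_0|\le\max\{V_0,0\}+M+\theta Z$ into the definition of $Z$. The result is $Z\le3M+3\eta+2\beta^{-5}H+3\theta Z$. Hence

$$Z\le4\beta^{-5}(M+\eta+H). \tag{16}$$

*Step 3: the shell.* On the shell, $\pi\ge-\beta P/2-\eta$ and $\phi(t^*)\ge\sigma$. Moreover, $t^{-\gamma}\beta/2\ge\sigma$ and $\sigma\le(t_-/t)^\gamma\le\frac12$. From (14) and (15),

$$\begin{aligned}F(X)&\ge\big(1-(t_-/t)^\gamma\big)V_0+\sigma(B+P)-3\eta-2\theta Z\\&\ge-(1-\sigma)M+\sigma H-3\eta-3\theta Z .\end{aligned}$$

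By (16), $3\theta Z\le\frac\sigma2(M+\eta+H)$. Thus, on every shell,

$$F(X)\ge-\Big(1-\frac\sigma2\Big)M+\frac\sigma2H-4\eta . \tag{17}$$

*Step 4: the global minimum.* If $M>0$, Lemma 1(a) gives a point of $\partial\Omega$ at which $F\le-M$. It lies in some shell, so (17) yields $M\le8\eta/\sigma$. This is also true if $M=0$.

Substituting into (17) proves the first part of (13) and bounds $H$ by a multiple of $\eta+\max\{F(X),0\}$. The second part follows from (16).

If $\gamma=\alpha$ and all $B_n=0$, then $-F$ also satisfies the assumptions. Hence $F\le C_\beta\eta$ on the shells, which gives the last claim. ∎

### C.3 Application to two consistent states

We allow the states to have exponents $\alpha\le\alpha'$. Put $\gamma=\alpha'$ and

$$u_n=s_n\|X-\rho_n\|^{-\alpha}-s_n'\|X-\rho_n'\|^{-\gamma}.$$

Then $|F|\le\eta:=2\varepsilon$ at all sensors. Omit the index and take $o=o^*=\rho$. Write $t'=\|X-\rho'\|/a$, $e=\|\rho-\rho'\|/a\le1$ and $w'=s'a^{-\gamma}$. The form in Lemma 2 holds with

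$$A=w-w',\qquad B=w(\gamma-\alpha),\qquad\pi=w'\big(1-(t/t')^\gamma\big),\qquad P=w'e. \tag{18}$$

To check (12), let $\bar\rho=(\rho+\rho')/2$. Then

$$t'^2-t^2=2(X-\bar\rho)^T(\rho-\rho')/a^2 .$$

The cage contains the ball of radius $\beta a$ about $\bar\rho$ in $\mathbb R^d$. It therefore has vertices $X_\pm$ with $\pm(t'^2-t^2)\ge2\beta e$. Since $\gamma\ge2$ and $t'\le1$ there, $\pm\pi(X_\pm)\ge2\beta P$.

For $t\ge4$ we have $|t/t'-1|\le4e/(3t)\le\frac13$. Hence $|\pi|\le4(4/3)^4P/t\le16P/t$.

If $\alpha=\alpha'$, Lemma 2 gives $|w-w'|+w'e\le4C_\beta^2\varepsilon$. Since $we\le w'e+|w-w'|$, this proves (5). ∎

## Appendix D. Proof of Proposition 4

Let $\gamma\in[2,4]$ be arbitrary for now, and take $o_n=\hat\rho_n$. For any $v\in\mathbb R^d$, the function $\gamma v^Tz_n/\|z_n\|^2$ satisfies (12) with $P=\|v\|$ and $\eta=0$. Indeed, the cage has vertices with $\pm v^Tz_n\ge\beta\|v\|$ and $\|z_n\|\le1$.

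If $\hat F$ vanishes at all vertices, apply Lemma 2 to it with both exponents equal to $\gamma$ and $\eta=0$. All its coefficients vanish. The square system is therefore nonsingular.

Write $e_n=(\rho_n-\hat\rho_n)/a_n$, and assume inductively that $w_n\|e_n\|\le\zeta_i$. This holds at $i=0$. Put

$$F=\sum_ns_n\|X-\rho_n\|^{-\alpha}-\hat F,$$

so that $|F|\le\varepsilon$ at the vertices. With $o^*=\rho$ and $v=we-p$, each summand is

$$u=w(\gamma-\alpha)\phi(t^*)+t^{-\gamma}\Big(w-\hat w+\gamma\frac{v^Tz}{\|z\|^2}+w\,\omega(z)\Big),$$

$$\omega(z)=\frac{\|z\|^\gamma}{\|z-e\|^\gamma}-1-\gamma\frac{e^Tz}{\|z\|^2}.$$

The Hessian of $\|z\|^{-\gamma}$ has norm at most $20\|z\|^{-\gamma-2}$. The segment from $\hat\rho$ to $\rho$ lies in the initial ellipsoid. Taylor's theorem thus gives $|\omega|\le10\beta^{-6}\|e\|^2$, both at the cage vertices and for $t\ge4$. At these points,

$$w|\omega|\le10\beta^{-6}\vartheta\zeta_i=\zeta_i/(20C_\beta^2).$$

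Consequently Lemma 2 applies to $F$ if $\gamma\ge\alpha$, and to $-F$ if $\gamma\le\alpha$, with

$$\eta=\eta_i=\varepsilon+\frac{\zeta_i}{20C_\beta^2},\qquad|A|=|w-\hat w|,\qquad B=w|\gamma-\alpha|,\qquad P=\|v\|. \tag{19}$$

For $\gamma=\alpha$, we obtain in particular

$$|A|+B+P\le5C_\beta^2\eta_i=\zeta_{i+1}/2 . \tag{20}$$

Let $e^+$ be the scaled error after Step 2. If $\hat w\ge w/2$, nonexpansiveness of the projection gives

$$w\|e^+\|\le\frac w{\hat w}\,\|(w-\hat w)e-v\|\le2(|A|+P).$$

Otherwise $w\|e^+\|\le w\le2|A|$. In both cases, (20) gives $w\|e^+\|\le\zeta_{i+1}$. The energy bound also follows from (20). Solving the recursion for $\zeta_i$ completes the proof. ∎

## Appendix E. Proof of Proposition 5

**(a)** The measurement map is continuous and injective on a nonempty open set of dimension $(d+1)N$, or one more when $\alpha$ is unknown. Invariance of domain gives the claim.

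**(b)** At least half of the balls $B(c_n,2R_n)$ contain at most $2K$ sensors. For such an $n$, put $h=R_n/(4K+2)$. Comparing volumes gives a point $\rho_n\in B(c_n,R_n/2)$ at distance at least $h$ from all sensors. Move it by

$$\min\{h/2,\ \varepsilon(h/2)^{\alpha+1}/(4s_n)\}.$$

It stays in the initial ball. Along the path, the position gradient of each $f_l$ is at most $4s_n(h/2)^{-\alpha-1}$. Each reading changes by at most $\varepsilon$, so both states are consistent with the noise-free data of the first. ∎

## Appendix F. Proof of Proposition 6

**(a)** Order the states so that $\alpha\le\alpha'$, and use (18). A probe lies in the corresponding shell, and $|F|\le2\varepsilon$ there. By (13),

$$|w-w'|+w|\alpha-\alpha'|+w'e\le4C_\beta\varepsilon .$$

Interchanging $w$ and $w'$ in the last two terms costs at most $3|w-w'|$. This proves the claim for either order of the states.

**(b)** For $\varepsilon=0$, part (a) gives $\alpha=\alpha'$, because $w>0$. Proposition 3 then gives $x=x'$.

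**(c)** Continue the induction of Appendix D. By (13) and (19), all probe residuals are at least $-2C_\beta\eta_i$ if $\gamma\ge\alpha$. They are all at most $2C_\beta\eta_i$ if $\gamma\le\alpha$. Hence the two rejection rules never conflict, and the retained interval always contains $\alpha$.

The linear system is nonsingular for every $\gamma$, so the residuals are continuous in $\gamma$. Since $\eta_i>0$, all exponents sufficiently close to $\alpha$ are accepted. The bisection therefore terminates.

At acceptance, $|F|\le4C_\beta\eta_i$ at every probe. Now (13) gives (20), including the bound on $B=w|\gamma-\alpha|$. The rest of Appendix D applies unchanged. ∎

## Appendix G. Proof of Proposition 7

Let $F=\sum_nu_n$ be the difference of the two fields, viewed on $\mathbb R^4$. It is harmonic away from its poles. Let $M$ be the maximum of $|F|$ outside the open balls of radii $a_n$ about $c_n$. By the maximum principle, it is attained on one of their boundaries.

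Fix any source and rescale so that $c_n=0$ and $a_n=1$. Then

$$u=w\|X-\rho\|^{-2}-w'\|X-\rho'\|^{-2},\qquad\|\rho\|,\|\rho'\|\le0.1 .$$

The function $V=F-u$ is harmonic on $\|X\|\le10$. Let $M'$ be its maximum modulus there, and let $m=\max_{\|X\|=1}|u|$. Then $m\le M+M'$. The exterior maximum principle gives $|u|\le m\|X\|^{-2}$, so $M'\le M+m/100$. Hence

$$M'\le\tfrac{101}{99}M,\qquad m\le\tfrac{200}{99}M. \tag{21}$$

Spherical harmonics of degree $k$ on $S^3$ form a space of dimension $(k+1)^2$. The degree-$k$ component of a bounded function therefore has supremum at most $k+1$ times that of the function. Writing $V=\sum_kV_k$ in homogeneous harmonic polynomials, we get $|V_k|\le(k+1)10^{-k}M'$ on the unit sphere.

On that sphere put

$$Q=\|X-\rho\|^2\|X-\rho'\|^2=(1+\|\rho\|^2-2\rho^TX)(1+\|\rho'\|^2-2\rho'^TX).$$

Its linear and quadratic parts satisfy $|Q_1|\le0.404$ and $|Q_2|\le0.04$, and $0.6561\le Q\le1.4641$. Define

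$$E=Q_2V_0+(Q_1+Q_2)V_1+Q\sum_{k\ge2}V_k .$$

Then $|E|\le(0.04+0.0888+0.051)M'\le0.184M$.

On the sphere, $QF-E$ is an affine function of the projection of $X$ onto $\mathbb R^d$. This follows because $Qu$ has that form and $\nabla V(0)\in\mathbb R^d$.

For a regular simplex inscribed in the unit sphere of $\mathbb R^d$, the barycentric coordinates of a point $z$ in the unit ball have sum of squares $(1+d\|z\|^2)/(d+1)\le1$. Their absolute values thus sum to at most $2$. Interpolating $QF-E$ at the sensors, for a source whose sphere attains $M$, gives

$$0.6561M\le2\,(1.4641\cdot2\varepsilon+0.184M)+0.184M .$$

Hence $M\le58\varepsilon$. By (21), $m\le118\varepsilon$ for every source.

The components of $u$ of degrees $0$ and $1$ on the unit sphere are $w-w'$ and $2(w\rho-w'\rho')^TX$. Therefore $|w-w'|\le m$ and $\|w\rho-w'\rho'\|\le m$. It follows that $w\|\rho-\rho'\|\le1.1m\le130\varepsilon$. Undoing the scaling proves the result. ∎
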